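# Aggregative games with bilevel structures: Exact first order methods and the optimal linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed Nash equilibrium seeking in strongly monotone games whose aggregation minimizes a sum of private strongly convex functions. For these games, Lu, Zhang and Wang proved the rate $\mathcal O(\sqrt{\ln t/t})$ using Hessian matrices, and left exact convergence without Hessians open. First, under the assumptions of their second order result, we give a deterministic algorithm that uses only gradients and converges linearly to the exact equilibrium. With $n$ players, an $m$-dimensional aggregation and condition number $\kappa$, accuracy $\varepsilon$ costs each player
$$\mathcal O\Big(\Big(\kappa+\frac{\min\{n,m\}}{\ln(1+n/\kappa)}\Big)\ln\frac1\varepsilon\Big)$$
gradient evaluations, plus a start-up cost independent of $\varepsilon$. Then we prove that, for small $\varepsilon$, every randomized first order algorithm needs $\Omega((1+\min\{n,m\}/\ln n)\ln(1/\varepsilon))$ evaluations per player, even with scalar actions and free communication. For fixed regularity constants, the two bounds match as $\varepsilon\to0$ for all $n$ and $m$.

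## I. Introduction

In an aggregative game (AG), the players affect one another through a single shared quantity, the aggregation. In applications such as power allocation, this quantity is a price obtained by minimizing a network-wide cost of which each player knows only one part [1]. The game then has a bilevel structure. To reach a Nash equilibrium (NE), a player must learn both the aggregation and how it responds to the player's own action.

### A. Literature review

Single-level AGs on graphs were studied in [2], and linearly convergent algorithms for the strongly monotone case are given in [3], [4]. In those games, each player knows how the aggregation responds to its action.

The closest work is that of Lu, Zhang and Wang [1], who introduced the bilevel model considered here. Their second order algorithm (SOGD) tracks the inner Hessian and has error $\mathcal O(\sqrt{\ln t/t})$ after $t$ iterations [1, Theorem 1]. Their first order algorithm (FOGD) needs an additional convexity assumption and is shown to reach only a neighborhood of the NE [1, Theorem 2]. They pose exact first order convergence as an open problem.

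Brumali et al. [5] treat a cooperative problem with a similar inner level, and prove asymptotic convergence to stationary points by Hessian tracking. First order methods are available for centralized and distributed bilevel optimization [6]–[8]. These problems have one outer objective, so its gradient requires one linear system in the inner Hessian. A game has $n$ outer objectives and hence $n$ such systems. We are not aware of an earlier linear rate or lower bound for the model of [1].

### B. Our contributions

Let $r=\min\{n,m\}$, let $\kappa$ be the condition number defined in Section II, and put
$$\mathcal T=\kappa+\frac{r}{\ln(1+n/\kappa)}. \tag{1}$$

(i) We give a first order algorithm that converges linearly to the exact NE, with $\mathcal O(\mathcal T\ln(1/\varepsilon))$ gradient evaluations per player after a start-up phase (Theorem 1). This improves [1, Theorem 1] and solves the open problem above. In the table, $D$ is the graph diameter and $c>0$ is a universal constant. For our algorithm, every gradient evaluation and every communication round counts as an iteration.

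| Algorithm | Local information | Numbers per message | Error after $t$ iterations |
|---|---|---|---|
| SOGD [1] | gradients and Hessians | $\mathcal O(m^2)$ | $\mathcal O(\sqrt{\ln t/t})$ |
| FOGD [1] | gradients | $\mathcal O(nm)$ | $\mathcal O(\sqrt{\ln t/t})$ plus a bias |
| Algorithm 2 | gradients | $m$ | $\mathcal O(e^{-ct/(D\kappa+\mathcal T)})$ |

(ii) We prove a lower bound for all randomized first order algorithms (Theorem 2). For fixed regularity constants and small $\varepsilon$, the gradient complexity per player is therefore $\Theta((1+r/\ln n)\ln(1/\varepsilon))$. With Hessians it is $\Theta(\ln(1/\varepsilon))$, so doing without them costs a factor $\Theta(1+r/\ln n)$.

Several tools are borrowed. Our splitting of the pseudo-gradient is the one behind the comparison of Nash and Wardrop equilibria in [9]. The outer loop adapts the extragradient sliding of Kovalev et al. [10], which is related to Tseng's splitting [11]. The inner loop and its potential function adapt the anchored extragradient methods of [12]–[14] to inexact evaluations. Difference quotients and frozen Jacobians are classical [15]. The lower bound combines nested localization in the tradition of [16] with the Gaussian conditioning used for trace estimation in [17]. A similar factor $\ln(n/\kappa)$ was found for finite-sum minimization by Hannah et al. [18].

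### C. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,e_2,\ldots$ for the standard basis. For stacked vectors $x=col(x_i)_{i=1}^n$, we also use $\langle x,x'\rangle=x^Tx'/n$ and $|x|=\|x\|/\sqrt n$. The projection onto $\Omega$ is $P_\Omega$, and its normal cone is $N_\Omega$. Partial gradients are $\nabla_1g$ and $\nabla_2g$. The Jacobians of $\nabla_2g$ in its two arguments are $\nabla_{21}g$ and $\nabla_{22}g$.

## II. Problem formulation

Let $\mathcal V=\{1,\ldots,n\}$ with $n\ge2$, let $\Omega_i\subset\mathbb R^{m_1}$, and let $\Omega=\prod_i\Omega_i$. Player $i$ solves
$$\min_{x_i\in\Omega_i}J_i(x_i,\sigma(x)),\qquad \sigma(x)=\arg\min_{y\in\mathbb R^m}\sum_{j=1}^ng_j(x_j,y). \tag{2}$$
The maps $J_i$, $g_i$ and $\nabla_2g_i$ are continuously differentiable, and $g_i(x_i,\cdot)$ is $\mu$-strongly convex. Only player $i$ has access to $J_i$, $g_i$ and $\Omega_i$. The pseudo-gradient is $F(x)=col(\nabla_{x_i}[J_i(x_i,\sigma(x))])_{i\in\mathcal V}$.

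**Assumption 1.** The communication graph is undirected and connected.

**Assumption 2.** Each $\Omega_i$ is nonempty, convex and compact.

**Assumption 3.** Each of the maps $\nabla_1J_i$, $\nabla_2J_i$, $\nabla_2g_i$, $\nabla_{21}g_i$, $\nabla_{22}g_i$ is $L$-Lipschitz in each argument on $\Omega_i\times\mathbb R^m$.

**Assumption 4.** $F$ is $\theta$-strongly monotone on $\Omega$, with $\theta>0$.

These conditions follow from Assumptions 1–4 of [1]. By compactness, we may choose $K\ge1$ and enlarge $L$ so that $L\ge\theta$ and, for all $x\in\Omega$,
$$\|x_i\|,\ \|\sigma(x)\|\le K,\qquad \|c_i(x)\|,\ \|B_i(x)\|\le L,$$
where $c_i(x)=\nabla_2J_i(x_i,\sigma(x))$ and $B_i(x)=\nabla_{21}g_i(x_i,\sigma(x))$. Put $q=L/\mu\ge1$.

**Definition 1.** A profile $x^*\in\Omega$ is an NE if each $x_i^*$ solves (2) when the other players choose $x_{-i}^*$.

Assumption 4 makes each cost convex in the player's own action. Hence $x^*$ is an NE exactly when $0\in F(x^*)+N_\Omega(x^*)$. For a continuous strongly monotone map on $\Omega$, such an inclusion has exactly one solution [19, Theorem 2.3.3].

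Define
$$G(x,y)=\frac1n\sum_j\nabla_2g_j(x_j,y),\qquad H(x)=\nabla_2G(x,\sigma(x)),\qquad z_i^*(x)=H(x)^{-1}c_i(x).$$
Then $\mu I\preceq\nabla_2G\preceq LI$ and $\|z_i^*(x)\|\le q$. Differentiating $G(x,\sigma(x))=0$, as in [1, Proposition 1], gives
$$F=W+R,\qquad W_i(x)=\nabla_1J_i(x_i,\sigma(x)),\qquad R_i(x)=-\frac1nB_i(x)^Tz_i^*(x). \tag{3}$$

**Lemma 1.** For $x,x'\in\Omega$ and $\delta=|x-x'|$,
$$\|\sigma(x)-\sigma(x')\|\le q\delta,\qquad \|H(x)-H(x')\|\le2Lq\delta,\qquad \|z_i^*(x)-z_i^*(x')\|\le4\sqrt n\,q^3\delta.$$
Moreover, $W$ is $2Lq$-Lipschitz and $R$ is $(6Lq^3/n)$-Lipschitz.

*Proof:* See Appendix A.

Fix any $\Lambda\ge\theta$ such that $W$ is $\Lambda$-Lipschitz and $R$ is $(\Lambda/n)$-Lipschitz. The value $6Lq^3$ always works. The condition number is $\kappa=\Lambda/\theta$. As in [1], algorithm parameters may depend on $n$ and on the regularity constants.

**Remark 1.** All second order information in $F$ lies in $R$, whose Lipschitz bound is $n$ times smaller than that of $W$. Thus $R$ can be estimated much less often than $W$.

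## III. Distributed methods with exact linear convergence

### A. Algorithm design

A *gradient evaluation* by player $i$ returns $\nabla J_i$ and $\nabla g_i$ at one point. In a *round*, each player may send one vector in $\mathbb R^m$ to each neighbor.

Our algorithm communicates only by averaging or broadcasting such vectors. The players build a breadth-first spanning tree once, pass partial sums toward its root, and pass the result back. With pipelining, $k$ independent averages or broadcasts take $\mathcal O(D+k)$ rounds.

The outer level uses the parameters
$$\ell=\frac\Lambda n,\quad \alpha=\theta+2\ell,\quad \eta=\frac1{6\Lambda},\quad N=\Big\lceil\frac{96\Lambda}{\alpha}\Big\rceil,\quad p=\Big\lceil\log_2\frac\alpha\ell\Big\rceil,\quad \gamma=\Big(1+\frac{2n}{3\kappa}\Big)^{-1/4}.$$
The inner level uses
$$\omega=\frac{\theta}{10^5n^3Lq^2},\qquad h_s=\omega\gamma^s,\qquad M=\frac{4500n^2Kq}{\omega},\qquad s_0=\Big\lceil\frac{2\ln M}{\ln(1/\gamma)}\Big\rceil.$$

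The algorithm runs in stages $s=0,1,\ldots$. In stage $s$, at a point $(x,y)$ and for $z\ne0$, set $\delta=h_s/(\sqrt m\|z\|)$ and
$$\mathcal H(z)=\frac{G(x,y+\delta z)-G(x,y)}{\delta},\qquad \mathcal B_i(z)=\frac{\nabla_1g_i(x_i,y+\delta z)-\nabla_1g_i(x_i,y)}{\delta}.$$
Both are defined to be zero at $z=0$. Let $\hat H=[\mathcal H(e_1),\ldots,\mathcal H(e_m)]$.

---

**Algorithm 1: Estimating $W$ and $R$ at $x\in\Omega$ in stage $s$**

**Initialization:** The players store a common vector $y$, and player $i$ stores $z_i$. These vectors are zero before the first call and are kept between calls.

**Iteration:** Set $(P,\nu)=(I/L,\lceil2q\ln M\rceil)$ if $s\le s_0$, and $(P,\nu)=(P^\circ,1)$ if $s>s_0$.

1. Repeat $\nu$ times: $y\leftarrow y-PG(x,y)$. Return $\hat W_i(x)=\nabla_1J_i(x_i,y)$.
2. If $R$ is requested, let $\hat c_i=\nabla_2J_i(x_i,y)$ and update $z_i$ as follows.
   - If $m\le n$, form $\hat H$ and set $z_i=\hat H^{-1}\hat c_i$.
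   - If $m>n$, repeat $\nu$ times, for all $i$: broadcast $z_i$, compute $\mathcal H(z_i)$ by averaging, and set $z_i\leftarrow z_i-P(\mathcal H(z_i)-\hat c_i)$.

   Return $\hat R_i(x)=-\mathcal B_i(z_i)/n$.
3. In the last call of stage $s_0$, form $\hat H$ and store $P^\circ=\hat H^{-1}$.

---

**Algorithm 2: Exact first order distributed algorithm**

**Initialization:** Choose any $u_0\in\Omega$.

**Iteration:** For $s=0,1,\ldots$, do the following.

1. Compute $\hat R(u_s)$, and let $y_s$ be the resulting value of $y$. Define $\hat\Phi(x)=\hat W(x)+\hat R(u_s)+3\ell(x-u_s)$.
2. Perform $p$ runs of the recursion below. The first run starts at $x^0=u_s$, and each later run starts at the preceding run's $x^N$. With $w^0=0$, for $k=0,\ldots,N-1$, set
$$\begin{aligned}
\bar x^k&=\frac{x^0+kx^k}{k+1},\qquad \bar w^k=\frac{kw^k}{k+1},\\
\tilde x^k&=P_\Omega[\bar x^k-\eta\bar w^k],\\
x^{k+1}&=P_\Omega[\bar x^k-\eta\hat\Phi(\tilde x^k)],\\
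w^{k+1}&=\frac{\bar x^k-x^{k+1}}\eta+\hat\Phi(x^{k+1})-\hat\Phi(\tilde x^k).
\end{aligned} \tag{4}$$
Each of $\hat\Phi(\tilde x^k)$ and $\hat\Phi(x^{k+1})$ is computed once, by one call to Algorithm 1.
3. Let $(v,w)$ be the pair $(x^N,w^N)$ of the last run. Compute $\hat R(v)$ and set
$$u_{s+1}=P_\Omega\Big[v-\frac{w+\hat R(v)-\hat R(u_s)}{3\ell+2\theta}\Big]. \tag{5}$$

---

Since $\Omega$ is a product, each player computes its own block of (4) and (5). No action is transmitted.

### B. Convergence results

Put
$$\Delta_s=2K\gamma^s,\qquad \rho_s=250n\Delta_s,\qquad \tau_s=\frac{\theta\Delta_s}{10^4n^3}.$$
A call to Algorithm 1 at $x$ in stage $s$ is *admissible* if $|x-x^*|\le\rho_s$. We first bound the estimation errors.

**Lemma 2.** Suppose that a call at $x$ in stage $s$ and all earlier calls are admissible. Then the call is well defined and gives $\|y-\sigma(x)\|\le h_s$ and $|\hat W(x)-W(x)|\le\tau_s$. If $R$ is requested, then also $|\hat R(x)-R(x)|\le\tau_s$.

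*Proof:* See Appendix B.

Next, we analyze one run of (4).

**Lemma 3.** Let $\Phi$ be $\alpha$-strongly monotone and $3\Lambda$-Lipschitz on $\Omega$, with $0\in\Phi(v^*)+N_\Omega(v^*)$. Suppose that each value $\hat\Phi$ in (4) has error at most $\tau$ in the norm $|\cdot|$. If $|x^0-v^*|\le d$ and $4\eta N^3\tau^2/\alpha\le d^2$, then
$$|x^N-v^*|\le d/2,\qquad |w^N|\le\alpha d/4,$$
and all $x^k$ and $\tilde x^k$ lie within $Nd$ of $v^*$ in this norm.

*Proof:* See Appendix C.

This yields a contraction over one stage.

**Lemma 4.** Suppose that $|u_s-x^*|\le\Delta_s$ and that all estimates of $W$ and $R$ in stage $s$ have error at most $\tau_s$. Then all calls in that stage are admissible, and $|u_{s+1}-x^*|\le\Delta_{s+1}$.

*Proof:* See Appendix D.

**Theorem 1.** Under Assumptions 1–4, Algorithm 2 satisfies
$$\|u_s-x^*\|\le2K\sqrt n\,\gamma^s,\qquad \|y_s-\sigma(x^*)\|\le3Kq\gamma^s\qquad(s\ge0). \tag{6}$$
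For $\varepsilon\in(0,1)$, both errors are at most $\varepsilon$ after
$$\mathcal O\big(\mathcal T\,(\ln(1/\varepsilon)+q\ln^2M)+m\big) \tag{7}$$
gradient evaluations per player, with $\mathcal T$ as in (1). The number of rounds satisfies the same bound with $\mathcal T$ replaced by $D\kappa+\mathcal T$. The implied constants are universal.

*Proof:* See Appendix E.

**Remark 2.** If $\kappa\ge r$, then $\mathcal T=\mathcal O(\kappa)$. This is the order of the standard guarantee for the centralized extragradient method with exact values of $F$.

**Remark 3.** The proof also covers the choice $s_0=\infty$. This variant forms no matrix when $m>n$. It uses $\mathcal O(\mathcal Tq\ln M\ln(M/\varepsilon))$ evaluations per player, a bound that stops growing with $m$ once $m\ge n$.

## IV. Lower bounds for first order methods

We now allow free communication. A *first order algorithm with budget $Q$* is any measurable, possibly randomized, rule of the following form. It chooses queries $(i,x_i,y)$ one at a time, using all earlier answers, and receives the values and gradients of $J_i$ and $g_i$ at $(x_i,y)$. It makes at most $Q$ queries to each player and then outputs a profile $\hat x$.

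Let $\mathcal C_{n,m}$ be the class of games from Section II with $\Omega_i=[-1,1]$, $K=3$, $L=2$ and $\mu=\theta=1/2$.

### A. Construction of hard games

We hide the equilibrium aggregation in a sequence of nested regions. The center of each region is determined by the inverse of the average Hessian in the preceding region.

Let $m\ge2$ and $d=\min\{m-1,\lfloor n/2\rfloor\}\ge r/3$. Write $y=(w,y',a)$ with $w\in\mathbb R^d$ and $a\in\mathbb R$, where $y'$ may be empty. Put $f_i=e_i$ and $f_{d+i}=-e_i$ for $1\le i\le d$, and $f_i=0$ for $i>2d$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $c_0\in(0,1/16]$ be a sufficiently small constant depending only on $\chi$, and put
$$\beta=\frac{c_0}{16n^8},\qquad \delta_k=\beta^k.$$

For $i\in\mathcal V$ and levels $k=0,\ldots,S-1$, let $Z_{ik}$ be independent standard Gaussian elements of the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $\mathcal A_k$ be the event $\max_i\|Z_{ik}\|\le4n^2$. Set $\tilde Z_{ik}=Z_{ik}$ on $\mathcal A_k$, and $\tilde Z_{ik}=0$ otherwise. For $0\le k\le S$, define
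$$H_k=I_d+\frac{c_0}{n^4}\sum_{l<k}\delta_l\sum_i\tilde Z_{il},\qquad a_k=\frac2{n^2}\operatorname{tr}H_k^{-1},\qquad U_k=\{y:(a-a_k)^2+\|w\|^2<\delta_k^2\}.$$
The game is
$$\begin{aligned}
J_i(x_i,y)&=\tfrac12x_i^2-f_i^Ty,\\
g_i(x_i,y)&=\tfrac12\|y\|^2-x_i(e_m+f_i)^Ty+\sum_{k<S}\phi_{ik}(y),\\
\phi_{ik}(y)&=\frac{c_0\delta_k}{2n^3}\,w^T\tilde Z_{ik}w\;\chi\Big(\frac{(a-a_k)^2+\|w\|^2}{\delta_k^2}\Big).
\end{aligned} \tag{8}$$

### B. Complexity results

**Lemma 5.** For every realization, $U_0\supset\cdots\supset U_S$, the game (8) belongs to $\mathcal C_{n,m}$, and its NE satisfies $\frac1n\sum_ix_i^*=a_S$.

*Proof:* See Appendix F.

Append to the algorithm one query with $y=(\frac1n\sum_i\hat x_i)e_m$, and repeat this query forever. Let $t_k\in\{1,2,\ldots,\infty\}$ be the index of the first query with $y\in U_k$. Call level $k$ *fast* if $t_k<\infty$ and $t_{k+1}<t_k+nd$.

**Lemma 6.** For every first order algorithm, each level is fast with probability at most $1/8$.

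*Proof:* See Appendix G.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $n\ge2$, $m\ge1$ and $0<\varepsilon\le n^{-C}$. Suppose that a first order algorithm with budget $Q$ achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $1/2$ on every game in $\mathcal C_{n,m}$. Then
$$Q\ge c\Big(1+\frac{\min\{n,m\}}{\ln n}\Big)\ln\frac1\varepsilon.$$

*Proof:* See Appendix H.

**Corollary 1.** Fix $K\ge3$, $L\ge2$ and $\mu,\theta\in(0,1/2]$. Suppose that $\ln(1/\varepsilon)\ge(C+\ln n+m/n)\ln n$. On every connected graph, the worst-case number of gradient evaluations per player needed to reach accuracy $\varepsilon$ is
$$\Theta\Big(\Big(1+\frac{\min\{n,m\}}{\ln n}\Big)\ln\frac1\varepsilon\Big),$$
for both deterministic and randomized algorithms. The implied constants depend only on $K,L,\mu,\theta$.

*Proof:* The class contains $\mathcal C_{n,m}$, so Theorem 2 applies. Conversely, taking $\Lambda=6Lq^3$ gives $\mathcal T=\mathcal O(1+r/\ln n)$ and $\ln M=\mathcal O(\ln n)$. The condition on $\varepsilon$ then absorbs the start-up terms in (7). ∎

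**Remark 4.** If a query also returns $\nabla_{22}g_i$, Algorithm 1 can use $z_i=\nabla_2G(x,y)^{-1}\hat c_i$ for every $m$. The same proof then gives $\mathcal O(\kappa\ln(1/\varepsilon))$ queries after start-up. Part (ii) of Appendix H gives the lower bound $\Omega(\ln(1/\varepsilon))$ even when the $g_i$ are known. Thus the factor $1+r/\ln n$ in Corollary 1 is due to the absence of Hessians.

## V. Conclusions

We have shown that strongly monotone AGs with bilevel structures can be solved exactly, at a linear rate, from gradients alone. We have also determined the optimal dependence of the gradient complexity on the number of players and the dimension of the aggregation. The analysis assumes exact arithmetic, noiseless gradients and a fixed graph. We do not claim that the dependence on $\kappa$, the start-up cost or the number of rounds is optimal.

## VI. Appendix

### A. Proof of Lemma 1

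Strong convexity and $G(x,\sigma(x))=G(x',\sigma(x'))=0$ give
$$\mu\|\sigma(x)-\sigma(x')\|\le\|G(x',\sigma(x'))-G(x,\sigma(x'))\|\le L\delta.$$
Therefore each of $W_i$, $B_i$, $c_i$ and $\nabla_{22}g_i(x_i,\sigma(x))$ changes by at most $b_i=L(\|x_i-x_i'\|+q\delta)$. The root mean square of the $b_i$ is at most $2Lq\delta$, which proves the claims for $W$ and $H$.

It follows that $H^{-1}$ changes by at most $2Lq\delta/\mu^2$. Hence
$$\|z_i^*(x)-z_i^*(x')\|\le b_i/\mu+2q^3\delta,\qquad n\|R_i(x)-R_i(x')\|\le2qb_i+2Lq^3\delta.$$
Use $\|x_i-x_i'\|\le\sqrt n\delta$ in the first inequality, and take the root mean square in the second. ∎

### B. Proof of Lemma 2

We use induction over the calls, with the additional claim that step 2 ends with $\|z_i-z_i^*(x)\|\le7q^2h_s$. Write $h=h_s$, and extend the definitions of $h_s$ and $\rho_s$ to $s=-1$. The parameter choices, together with $\gamma^{-1}\le\sqrt n$ and $\gamma^{s_0}\le M^{-2}$, imply
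$$h_s\le\frac1{7q},\qquad 7h_s\le\rho_s,\qquad 9\sqrt n\,q\rho_{s-1}\le Mh_s,\qquad 18q^2\rho_{s_0}\le\frac1M. \tag{9}$$

*Errors on entry.* The stored vectors were last updated in stage $s$ or $s-1$. By induction and Lemma 1,
$$\begin{gathered}
\|y-\sigma(x^*)\|\le2q\rho_{s-1},\qquad \|y-\sigma(x)\|\le3q\rho_{s-1}\le Mh,\\
\|z_i-z_i^*(x)\|\le7q^2h_{s-1}+8\sqrt n\,q^3\rho_{s-1}\le Mq^2h.
\end{gathered} \tag{10}$$
These bounds also hold at the first call, since $\|\sigma\|\le K$ and $\|z_i^*\|\le q$.

*Step 1.* An update multiplies $y-\sigma(x)$ by $I-P\bar H$, where $\bar H$ is the mean of $\nabla_2G(x,\cdot)$ on the segment from $\sigma(x)$ to $y$. If $s\le s_0$, this matrix has norm at most $1-1/q$. The $\nu$ updates then reduce the error by a factor of at least $M$.

If $s>s_0$, the segment lies within $2q\rho_{s_0}$ of $\sigma(x^*)$, so $\|\bar H-H(x^*)\|\le3Lq\rho_{s_0}$. Inequality (12) below, applied to the earlier call that formed $P^\circ$, together with Lemma 1, gives $\|P^\circ\|\le2/\mu$ and $\|(P^\circ)^{-1}-H(x^*)\|\le4Lq\rho_{s_0}$. Hence
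$$\|I-P^\circ\bar H\|\le14q^2\rho_{s_0}\le1/M. \tag{11}$$
The same bound holds with $H(x)$ in place of $\bar H$. In both cases, step 1 ends with $\|y-\sigma(x)\|\le h$, so $|\hat W(x)-W(x)|\le Lh$.

*Difference quotients.* By Assumption 3,
$$\|\mathcal H(z)-\nabla_2G(x,y)z\|\le Lh\|z\|/\sqrt m,\qquad \|\nabla_2G(x,y)-H(x)\|\le Lh.$$
The same reasoning applies to $\mathcal B_i$, because $\nabla_1g_i(x_i,\cdot)$ has Jacobian $(\nabla_{21}g_i)^T$. Thus
$$\begin{gathered}
\|\mathcal H(z)-H(x)z\|\le2Lh\|z\|,\qquad \|\mathcal B_i(z)-B_i(x)^Tz\|\le2Lh\|z\|,\\
\|\hat H-H(x)\|\le2Lh\le\mu/2,\qquad \|\hat H^{-1}\|\le2/\mu.
\end{gathered} \tag{12}$$

*Step 2.* We have $\|\hat c_i-c_i\|\le Lh$. If $m\le n$, then
$$\|z_i-z_i^*\|=\|\hat H^{-1}(\hat c_i-c_i+(H-\hat H)z_i^*)\|\le6q^2h.$$
If $m>n$, one update changes $E=\|z_i-z_i^*\|$ to
$$E^+\le\|I-PH\|E+\|P\|\big(2Lh(E+q)+Lh\big).$$
For $s\le s_0$, this gives $E^+\le(1-\frac1{2q})E+3qh$. For $s>s_0$, (9) and (11) give $E^+\le E/M+6q^2h$. By (10), the error after $\nu$ updates is at most $7q^2h$ in either case.

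Finally, $\|z_i\|\le2q$, so (12) gives
$$n\|\hat R_i-R_i\|\le4Lqh+7Lq^2h\le11Lq^2h.$$
Since $11Lq^2h_s\le\tau_s$, the induction is complete. ∎

### C. Proof of Lemma 3

The projection defining $x^k$ gives $w^k\in\hat\Phi(x^k)+N_\Omega(x^k)$ for $k\ge1$. For such $k$, strong monotonicity yields
$$\langle w^{k+1}-w^k,x^{k+1}-x^k\rangle\ge\alpha|x^{k+1}-x^k|^2-2\tau|x^{k+1}-x^k|\ge-\frac{\tau^2}\alpha, \tag{13}$$
$$\langle w^k,x^k-v^*\rangle\ge\alpha|x^k-v^*|^2-\tau|x^k-v^*|\ge\frac\alpha2|x^k-v^*|^2-\frac{\tau^2}{2\alpha}. \tag{14}$$

Put $\pi^k=(\bar x^k-x^{k+1})/\eta$. Nonexpansiveness of $P_\Omega$ gives $|x^{k+1}-\tilde x^k|\le\eta|\bar w^k-\pi^k|$. Since $3\Lambda\eta=1/2$,
$$|w^{k+1}-\pi^k|^2\le\big(\tfrac12|\bar w^k-\pi^k|+2\tau\big)^2\le|\bar w^k-\pi^k|^2+8\tau^2. \tag{15}$$

Consider the potential $V_k=\frac\eta2k^2|w^k|^2+k\langle w^k,x^k-x^0\rangle$. The definition of $\pi^k$ implies
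$$\begin{aligned}
k(x^{k+1}-x^k)&=-(k+1)\eta\pi^k-(x^{k+1}-x^0),\\
(k+1)(x^{k+1}-x^k)&=-(k+1)\eta\pi^k-(x^k-x^0).
\end{aligned}$$
Pair the first identity with $(k+1)w^{k+1}$ and the second with $kw^k$, and subtract. This gives
$$V_{k+1}-V_k=\frac\eta2(k+1)^2\big(|w^{k+1}-\pi^k|^2-|\bar w^k-\pi^k|^2\big)-k(k+1)\langle w^{k+1}-w^k,x^{k+1}-x^k\rangle.$$
The last term vanishes at $k=0$. By (13), (15) and $4\eta\le2/\alpha$, the right side is at most $3(k+1)^2\tau^2/\alpha$. As $V_0=0$, we obtain $V_k\le3k^3\tau^2/\alpha$.

Now use (14) and $k|w^k|d\le\frac\eta4k^2|w^k|^2+d^2/\eta$. For $1\le k\le N$,
$$\frac\eta4k^2|w^k|^2+\frac{\alpha k}2|x^k-v^*|^2\le\frac{d^2}\eta+\frac{4k^3\tau^2}\alpha\le\frac{2d^2}\eta.$$
Since $N\ge16/(\eta\alpha)\ge48$, it follows that
$$|w^k|\le\frac{3d}{\eta k},\qquad |x^k-v^*|\le\frac d2\sqrt{N/k}.$$
Taking $k=N$ proves the first two claims. The last follows from these bounds and
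$$|\tilde x^k-v^*|\le|\bar x^k-v^*|+\eta|\bar w^k|\le(\sqrt N/2+3)d\le Nd.\qquad∎$$

### D. Proof of Lemma 4

Drop the index $s$, and put $\lambda=3\ell$ and $\zeta=\Delta/(12\kappa)$. The map
$$\Phi(x)=W(x)+\hat R(u)+\lambda(x-u)$$
is $3\Lambda$-Lipschitz. Since $W=F-R$, it is strongly monotone with modulus $\theta-\ell+\lambda=\alpha$. Let $v^*$ be as in Lemma 3.

*The inner runs.* We have $N\le48n$, $2^p\le4n$, $\eta/\alpha\le n/(12\Lambda^2)$ and $\tau\le\Lambda\zeta/(768n^3)$. Therefore
$$2\tau\le\ell\zeta,\qquad \frac{4\eta N^3\tau^2}\alpha\le\frac{\zeta^2}{16n^2}\le(2^{-p}\zeta)^2.$$
Let $d_0=|u-v^*|+\zeta$. Lemma 3 applies to the successive runs with $d=2^{-j}d_0$, $j=0,\ldots,p-1$. In particular, $|v-v^*|\le d_0/2$, so $d_0\le2(|u-v|+\zeta)$. Using $2^p\ge\alpha/\ell$, we get
$$|w|\le\alpha2^{-p}d_0/2\le\ell(|u-v|+\zeta). \tag{16}$$

*Admissibility.* Comparing the inclusions that define $v^*$ and $x^*$ gives
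$$\alpha|v^*-x^*|\le|\Phi(x^*)-F(x^*)|\le4\ell\Delta+\tau.$$
Hence $|v^*-x^*|\le3\Delta$ and $d_0\le5\Delta$. Every call is therefore made within $(5N+3)\Delta\le250n\Delta$ of $x^*$.

*Contraction.* Let $\hat W(v)$ be the estimate used to form $w$, and put
$$b=w-\hat W(v)+W(v)+R(v)-\hat R(u).$$
Then $b+\lambda(u-v)\in F(v)+N_\Omega(v)$, so
$$\langle b+\lambda(u-v),v-x^*\rangle\ge\theta|v-x^*|^2.$$
Expanding and completing the square gives
$$(\lambda+2\theta)\Big|v-\frac b{\lambda+2\theta}-x^*\Big|^2\le\lambda|u-x^*|^2-\lambda|u-v|^2+\frac{|b|^2}{\lambda+2\theta}. \tag{17}$$
By (16),
$$|b|\le|w|+\ell|u-v|+2\tau\le2\ell(|u-v|+\zeta).$$
Thus $|b|^2\le\lambda^2(|u-v|^2+\zeta^2)$, and the right side of (17) is at most $\lambda(\Delta^2+\zeta^2)$.

The numerator in (5) differs from $b$ by at most $2\tau\le\lambda\zeta$. Also, $\lambda/(\lambda+2\theta)=\gamma^4$. Consequently,
$$|u_{s+1}-x^*|\le\gamma^2(\Delta+2\zeta)=\gamma^2\Big(1+\frac1{6\kappa}\Big)\Delta\le\gamma\Delta,$$
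where we used $\gamma^{-1}\ge(1+1/\kappa)^{1/4}\ge1+1/(6\kappa)$. ∎

### E. Proof of Theorem 1

We show by induction that $|u_s-x^*|\le\Delta_s$ and that all calls before stage $s$ are admissible. This holds for $s=0$.

Suppose that it holds for $s$, and that stage $s$ contains a first inadmissible call. By Lemma 2, all earlier estimates in the stage have error at most $\tau_s$. Replace the estimates from this call onward by exact values. This does not change the point at which the call is made. Lemma 4 applies to the modified stage and shows that the call is admissible, a contradiction.

Hence all calls in stage $s$ are admissible, and Lemmas 2 and 4 complete the induction. Moreover, $\|y_s-\sigma(x^*)\|\le h_s+q\Delta_s$. This proves (6).

To count the cost, put $A=\ln(1+n/\kappa)$. Then $A\le\ln M$, and concavity gives $\ln(1/\gamma)\ge A/6$. Since $3Kq\sqrt n\le M$, accuracy $\varepsilon$ is reached within $\mathcal O(\ln(M/\varepsilon)/A)$ stages. Similarly, $s_0+1=\mathcal O((\ln M)/A)$.

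Next, $N\le97\min\{\kappa,n\}$ and $p=\lceil\log_2(2+n/\kappa)\rceil$. If $\kappa\le n$, then $p=\mathcal O(A)$. If $\kappa>n$, then $p=2$ and $n\le\kappa A/\ln2$. In both cases, $Np=\mathcal O(\kappa A)$.

A stage makes $2Np+2$ calls, of which two request $R$. It therefore costs $\mathcal O(\nu(Np+r))=\mathcal O(\nu A\mathcal T)$ evaluations per player. With pipelining, it takes $\mathcal O(\nu(DNp+r))=\mathcal O(\nu A(D\kappa+\mathcal T))$ rounds.

Here $\nu=\mathcal O(q\ln M)$ for $s\le s_0$, and $\nu=1$ afterwards. Forming $P^\circ$ adds $\mathcal O(m)$ evaluations and $\mathcal O(D+m)$ rounds. Summing over the stages proves the theorem. ∎

### F. Proof of Lemma 5

*Nesting.* We have $\|H_{k+1}-H_k\|\le4c_0\delta_k/n$, and hence $\|H_k-I\|\le1/2$. Therefore
$$|a_{k+1}-a_k|\le\frac{2d}{n^2}\cdot4\cdot\frac{4c_0\delta_k}n\le\frac{\delta_k}4.$$
Let $U_k'$ be the set obtained from $U_k$ by halving its radius. Since $\beta\le1/4$, we have $U_{k+1}\subset U_k'$.

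*Regularity.* Put $\psi_Z(w,a)=\frac12w^TZw\,\chi(a^2+\|w\|^2)$. By the product and chain rules, its second and third derivatives have operator norm at most $C_\chi\|Z\|$, where $C_\chi$ depends only on $\chi$. Moreover,
$$\phi_{ik}(y)=\frac{c_0\delta_k^3}{n^3}\,\psi_{\tilde Z_{ik}}\Big(\frac w{\delta_k},\frac{a-a_k}{\delta_k}\Big).$$
Take $c_0\le1/(64C_\chi)$. Then $\|\nabla^2\phi_{ik}\|\le\delta_k/(16n)$ and $\|\nabla^3\phi_{ik}\|\le1/(16n)$. The third derivative vanishes outside $U_k\setminus U_k'$, and these shells are disjoint.

Thus $\frac12I\preceq\nabla_{22}g_i\preceq\frac32I$, and $\nabla_{22}g_i$ is $1/(16n)$-Lipschitz. Only a block of size $d+1\le n$ varies, so $\nabla_{22}g_i$ is also $1/16$-Lipschitz in the Frobenius norm used in [1].

We have $\sigma(0)=0$ and $\|\sigma(x)-\sigma(x')\|\le2\sqrt2|x-x'|$. The conditions involving $K=3$ and $L=2$ now follow from (8). By (3),
$$F_i(x)=x_i-\frac1n(e_m+f_i)^TH(x)^{-1}f_i.$$
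Between $x$ and $x'$, the second term changes by at most
$$\frac{\sqrt2}n\cdot4\cdot\frac1{16}\cdot2\sqrt2\,|x-x'|\le\frac12|x-x'|.$$
Hence $F$ is $1/2$-strongly monotone.

*Equilibrium.* Set $y^*=a_Se_m$. For $i\le d$, set $x_i^*=x_{d+i}^*=[H_S^{-1}]_{ii}/n$, which lies in $[0,1]$. Set $x_i^*=0$ for $i>2d$. Then
$$\sum_ix_i^*f_i=0,\qquad \frac1n\sum_ix_i^*=a_S.$$
All $\nabla\phi_{ik}$ vanish when $w=0$. Therefore $G(x^*,y^*)=0$, that is, $\sigma(x^*)=y^*$.

Since $y^*\in U_k'$ for every $k<S$, we have $H(x^*)=\operatorname{diag}(H_S,I)$. Substitution gives $F(x^*)=0$. ∎

### G. Proof of Lemma 6

Condition on the algorithm's random seed and on all matrices of levels below $k$. Terms of level $k$ or higher vanish outside $U_k$, together with their gradients. The conditioning therefore fixes $U_k$, $t_k$, and all queries up to and including query $t_k$. Assume that $t_k<\infty$.

Consider an auxiliary run in which the terms of level above $k$ are deleted and $\tilde Z_{ik}$ is replaced by $Z_{ik}$. If necessary, extend the algorithm to all answer sequences by a fixed default rule. On $\mathcal A_k$, the auxiliary and real runs make the same queries up to and including query $t_{k+1}$. In the auxiliary run, the answer to $(i,x_i,y)$ depends on the level-$k$ matrices only through the vector $Z_{ik}w$.

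We use the following fact. Suppose that a standard Gaussian vector is observed through finitely many linear functionals, each chosen from the earlier observations. Conditionally on the observations, its component orthogonal to these functionals is still standard Gaussian. This follows by induction from the independence of orthogonal Gaussian components.

Fix $0\le j<nd$, and condition further on the vectors $Z_{ik}w$ for the auxiliary queries $t_k,\ldots,t_k+j-1$. This fixes the $a$-coordinate of query $t_k+j$, which we call $\hat a$. Some player $i$ has received fewer than $d$ of these $j$ queries. Choose a unit vector $v\in\mathbb R^d$ orthogonal to the $w$-components of those queries to player $i$.

Adding a multiple of $vv^T$ to $Z_{ik}$ changes none of the observations. By the fact above, $\xi=v^TZ_{ik}v$ is conditionally standard normal. It is also conditionally independent of $Z_{ik}-\xi vv^T$ and of the other players' level-$k$ matrices. Condition on these as well.

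The values of $\xi$ for which $\mathcal A_k$ holds form an interval, possibly empty. On this interval, $\frac12I\preceq H_{k+1}\preceq\frac32I$, so
$$\frac{\partial a_{k+1}}{\partial\xi}=-\frac{2c_0\delta_k}{n^6}\,v^TH_{k+1}^{-2}v\le-\frac{c_0\delta_k}{2n^6}.$$
Hence the set of $\xi$ for which $\mathcal A_k$ holds and $|\hat a-a_{k+1}|<\delta_{k+1}$ has length at most $4\beta n^6/c_0=1/(4n^2)$. Its probability is at most $1/(8n^2)$.

This bounds the probability that $\mathcal A_k$ holds and $t_{k+1}=t_k+j$. Summing over the $nd\le n^2/2$ values of $j$ gives at most $1/16$.

Finally, $\mathbb E\|Z_{ik}\|^2\le d(d+1)/2\le n^2$. Markov's inequality and a union bound give $\Pr(\mathcal A_k^c)\le1/(16n)$. The two contributions sum to at most $1/8$. ∎

### H. Proof of Theorem 2

(i) *The term $r/\ln n$, for $m\ge2$.* Choose $C$ so that $n^{-C}\le\beta^2$ for all $n\ge2$. Let $S$ be the largest integer with $\beta^S>\varepsilon$. Then
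$$S\ge\frac{\ln(1/\varepsilon)}{2\ln(1/\beta)}. \tag{18}$$
Run the algorithm on the random game (8). By Lemma 6 and Markov's inequality, at least $S/2$ levels are fast with probability at most $1/4$. Hence, with positive probability, the algorithm succeeds and fewer than $S/2$ levels are fast.

On this event, Lemma 5 shows that the mean of the $\hat x_i$ is within $\varepsilon<\delta_S$ of $a_S$. The appended query therefore lies in $U_S$, and $t_S\le nQ+1$. Thus
$$nQ\ge t_S-t_0\ge ndS/2.$$
Since $d\ge r/3$ and $\ln(1/\beta)=\mathcal O(\ln n)$, we obtain $Q\ge c_1r\ln(1/\varepsilon)/\ln n$ for a universal $c_1>0$.

(ii) *The constant term, for $m\ge1$.* Now take $\beta=c_0/8$ and $\delta_k=\beta^k$, and choose $S$ as before. Let $\xi_k$ be independent and uniform on $[-1,1]$. Put $a_0=0$ and $a_{k+1}=a_k+c_0\delta_k\xi_k$. Set $g_i=\frac12\|y\|^2$ for all $i$, set $J_i=\frac12x_i^2$ for $i>1$, and set
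$$J_1=\frac12x_1^2-\sum_{k<S}c_0\delta_k\xi_k(x_1-a_k)\,\chi\Big(\frac{(x_1-a_k)^2}{\delta_k^2}\Big).$$

Let $U_k=(a_k-\delta_k,a_k+\delta_k)$. Each $U_{k+1}$ lies in the middle half of $U_k$. The second derivatives of the summands are therefore nonzero on disjoint sets, and each is $\mathcal O(c_0)$. For small $c_0$, we have $J_1''\in[1/2,3/2]$. The game belongs to $\mathcal C_{n,m}$, and $x_1^*=a_S$.

Count only the queries to player 1, append $\hat x_1$, and let $t_k$ be the index of the first query in $U_k$. Given the seed and $\xi_0,\ldots,\xi_{k-1}$, that query is fixed if it exists. It lies in $U_{k+1}$ with probability at most $\delta_{k+1}/(c_0\delta_k)=1/8$.

Thus $\Pr(t_{k+1}=t_k<\infty)\le1/8$. The counting argument of (i) gives $Q\ge S/2$, and (18) yields $Q\ge c_2\ln(1/\varepsilon)$ for a universal $c_2>0$.

For $m\ge2$, combine (i) and (ii). For $m=1$, part (ii) suffices because $r/\ln n\le1/\ln2$. ∎

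## References

[1] K. Lu, H. Zhang, L. Wang. Aggregative games with bilevel structures: Distributed algorithms and convergence analysis. arXiv:2412.13776, 2024.

[2] J. Koshal, A. Nedić, U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. *Operations Research*, vol. 64, no. 3, 2016.

[3] S. Huang, J. Lei, Y. Hong. A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games. *IEEE Transactions on Automatic Control*, vol. 68, no. 3, 2023.

[4] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, G. Notarstefano. Tracking-based distributed equilibrium seeking for aggregative games. *IEEE Transactions on Automatic Control*, vol. 69, no. 9, 2024.

[5] R. Brumali, G. Carnevale, S. Martínez, G. Notarstefano. A distributed bilevel framework for the macroscopic optimization of multi-agent systems. arXiv:2604.11712, 2026.

[6] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853, 2023.

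[7] Y. Niu, J. Xu, Y. Sun, L. Chai, J. Chen. Hessian-free distributed bilevel optimization via penalization with time-scale separation. arXiv:2412.11218, 2024.

[8] Y. Ma, X. Wang, W. Yao, J. Zhang. FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs. arXiv:2605.06328, 2026.

[9] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. *IEEE Transactions on Automatic Control*, vol. 64, no. 4, 2019.

[10] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

[11] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, vol. 38, no. 2, 2000.

[12] T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. *International Conference on Machine Learning*, 2021.

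[13] S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *Advances in Neural Information Processing Systems*, 2021.

[14] Y. Cai, A. Oikonomou, W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. arXiv:2206.05248, 2022.

[15] C. T. Kelley. *Iterative Methods for Linear and Nonlinear Equations*. SIAM, 1995.

[16] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] S. Jiang, H. Pham, D. P. Woodruff, Q. Zhang. Optimal sketching for trace estimation. arXiv:2111.00664, 2021.

[18] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

[19] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
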